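\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}

\begin{document}

\title[Sharp uniqueness criteria for the risk-sensitive HJB equation]
{Sharp uniqueness criteria for the risk-sensitive discounted HJB equation of
continuous-time Markov decision processes on a general state space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Hamilton--Jacobi--Bellman (HJB) equation of risk-sensitive
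$\alpha$-discounted control of jump processes on a Borel space, with nonnegative
costs and the usual continuity-compactness conditions. We assume a linear drift
inequality for one Lyapunov function $V$, with rates bounded on its sublevel
sets. In each state some action costs at most $\alpha\log V+O(1)$, and every
action costs at most $g(\log V)$, where $g$ is doubling and at least linear. Some
controls may then have infinite cost. For nondecreasing sublinear $h$, consider
nonnegative solutions of size $O(Ve^{-h(\log V)})$, with a rescaled bound and an
initial condition as the risk parameter tends to zero. We prove that the value
function is the only such solution in every such model if and only if
$\int^\infty h(r)r^{-2}dr=\int^\infty dr/g(r)=\infty$. For solutions with a
nonnegative certainty equivalent that is nondecreasing in the risk parameter, we
allow growth that is exponential in a power of $V$. Uniqueness in this class holds
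in every such model if and only if $g(r)=O(r)$.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns continuous-time Markov decision processes (CTMDPs) in which
the controller minimizes an exponential moment of the $\alpha$-discounted cost.
Discounting makes the effective risk parameter $\theta$ decay in time. The HJB
equation is therefore a differential equation in $\theta$, singular at $\theta=0$.
For bounded rates it was studied in \cite{GS} for Markov chains and in \cite{PP} on
a general state space. Unbounded rates were treated in \cite{GL} for denumerable
states, with the cost bounded by a multiple of the logarithm of a Lyapunov
function, and in \cite{HLG} for piecewise deterministic processes. For the finite
horizon see \cite{GLZ}.

Two earlier works are closest to ours. Golui and Pal \cite[Theorem 5.1]{GP} assume
a drift inequality $QV\le\rho_0V$, rates of order $V$, and a second Lyapunov
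function that dominates $V^4$ and has drift constant below $\alpha$. They also
require $c\le\rho_1\log V+L_0$ for every action, with
$\rho_1<\min\{\alpha,\alpha^2/\rho_0\}$. Under continuity-compactness conditions
they obtain an optimal Markov control, and show that the value function is the only
solution, in a weighted space, that lies in the band
\begin{equation}\label{band}
1\le\varphi(\theta,x)\le\frac{\alpha^2e^{\theta L_0/\alpha}}{\alpha^2-\rho_0\rho_1\theta}
\,V(x)^{\rho_1\theta/\alpha}.
\end{equation}
Their hypotheses force every control to have finite cost. Guo and Zhang \cite{GZ},
following \cite{Z}, need no Lyapunov function. For nonnegative costs, a compact
action space and continuity in the action, they obtain an optimal deterministic
Markov control and identify the value function as the minimal solution. Minimality,
however, does not tell whether a given solution is the value function. We know of
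no earlier result that determines how far uniqueness extends for this equation.

We settle this question for the models defined by a drift inequality, with rates
bounded on the sublevel sets of $V$ and the continuity-compactness conditions. We
drop the second Lyapunov function and the condition $\rho_0\rho_1<\alpha^2$, allow
$\rho_1=\alpha$, and impose the logarithmic bound on only one action in each state.
The other actions may cost up to $g(\log V)$, where $g$ is doubling and
$g(r)\ge\rho_1r+L_0$. Theorem \ref{main} gives two criteria.

The first is for a class $\cU_h$ of nonnegative functions of size
$Ve^{-h(\log V)}$, where $h(r)=o(r)$; the behaviour required at $\theta=0$ is given
in Definition \ref{classes}. Uniqueness in $\cU_h$ holds for all our models if and
only if
\begin{equation}\label{tests}
\int_1^\infty\frac{h(r)}{r^2}\,dr=\infty
\qquad\text{and}\qquad
\int_1^\infty\frac{dr}{g(r)}=\infty .
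\end{equation}
Thus solutions may grow like $V^{1-1/\log\log V}$ and costs like
$\log V\log\log V$. In neither place can $\log\log V$ be raised to a power greater
than one. The second criterion is for a class $\cM$ of functions $\varphi\ge1$ whose
certainty equivalent $\theta^{-1}\log\varphi$ is nondecreasing in $\theta$, as that
of a value function always is. Here growth $\exp(o(V^{\alpha/\rho_0}))$ is allowed,
and uniqueness holds for all our models if and only if $g(r)=O(r)$. Necessity refers
to the whole class of models; a particular model may have a larger uniqueness class.

These two criteria are the new part of the paper. Existence of a solution and of an
optimal control is essentially due to \cite{GZ}. We include a short proof because we
need state-dependent action sets and an explicit bound. Integral tests for
uniqueness classes go back to T\"acklind \cite{T} for the heat equation; see
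\cite{HKS} for graphs. The second test in \eqref{tests} is Osgood's classical
condition against blow-up. Our counterexamples use the known link between
non-uniqueness and strict local martingales, for which see \cite{BX}. Multiple
solutions of a risk-sensitive Bellman equation were found for optimal stopping in
\cite{JS}.

Section 2 sets out the model and the basic estimates. In Section 3 we show that
solutions in the two classes equal the value function, and in Section 4 we construct
a solution. Section 5 states the main theorem. Section 6 contains the examples that
prove necessity, and an application.

\section{The control problem}

The model $\{S,A,(A(x),x\in S),c,q\}$ has the following elements.
\begin{itemize}
\item The state space $S$ and the action space $A$ are Borel spaces. The sets
$A(x)\subset A$ are nonempty, and $K=\{(x,a):a\in A(x)\}$ is Borel.
\item The cost rate $c:K\to[0,\infty)$ is Borel, and
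$c^*(x):=\sup_{a\in A(x)}c(x,a)<\infty$.
\item The transition rate $q$ is a Borel signed kernel on $S$ given $K$, with
$q(S|x,a)=0$ and $\tilde q(B|x,a):=q(B\setminus\{x\}|x,a)\ge0$. We put
$q_x(a)=\tilde q(S|x,a)$ and assume $q^*(x):=\sup_{a\in A(x)}q_x(a)<\infty$.
\end{itemize}
For Borel $u:S\to[0,\infty)$ let
\[
Q^au(x)=\int_Su(y)\,\tilde q(dy|x,a)-q_x(a)u(x)\in(-\infty,\infty].
\]
A probability measure written in place of $a$ means integration over $a$.

Let $T_0=0$, let $T_1,T_2,\dots$ be the jump times and $X_0,X_1,\dots$ the
successive states. Put $T_\infty=\lim T_n$,
$\cG_n=\sigma(X_0,T_1,\dots,T_n,X_n)$, and $\xi_t=X_n$ for $T_n\le t<T_{n+1}$.

\begin{definition}
A (randomized, history-dependent) control $\pi$ specifies, for each $n$, a
probability measure $\pi_t$ on $A(X_n)$ that is a Borel function of
$(X_0,T_1,\dots,T_n,X_n,t)$ and is used for $T_n<t\le T_{n+1}$. The set of controls
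is $\Pi$.
\end{definition}

Under $P^\pi_x$ we have $X_0=x$ and, for $t>T_n$,
\begin{equation}\label{law}
P_x^\pi(T_{n+1}\in dt,X_{n+1}\in dy\mid\cG_n)
=e^{-\int_{T_n}^tq_{X_n}(\pi_s)ds}\,\tilde q(dy|X_n,\pi_t)\,dt .
\end{equation}
The remaining mass is given to $T_{n+1}=\infty$. Fix $\alpha>0$. For
$\theta\in(0,1]$ put
\[
\theta(t)=\theta e^{-\alpha t},\qquad
\Gamma_t=\int_0^{t\wedge T_\infty}\theta(s)c(\xi_s,\pi_s)\,ds,\qquad
J(\theta,x,\pi)=E_x^\pi\big[e^{\Gamma_\infty}\big].
\]
The risk-sensitive criterion is the certainty equivalent $\theta^{-1}\log J$, and
minimizing it is the same as minimizing $J$. The value function is
$J^*(\theta,x)=\inf_{\pi\in\Pi}J(\theta,x,\pi)$. A control is optimal for $\theta$
if it attains this infimum for every $x$. A \emph{selector} is a Borel map
$f:(0,1]\times S\to A$ with $f(\theta,x)\in A(x)$. We write $\pi^{f,\theta}$ for the
deterministic Markov control that uses $f(\theta(t),\xi_{t-})$ at time $t$.

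\begin{assumption}\label{A1}
There are a Borel function $V:S\to[1,\infty)$ and $\rho_0>0$ such that
\begin{enumerate}
\item[(i)] $Q^aV(x)\le\rho_0V(x)$ for all $(x,a)\in K$;
\item[(ii)] $q^*$ is bounded on $\{V\le R\}$ for every $R$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{A2}
There are $0<\rho_1\le\alpha$, $L_0\ge0$ and a selector $f_0$, not depending on
$\theta$, with $c(x,f_0(x))\le\rho_1\log V(x)+L_0$ for all $x$.
\end{assumption}

We use the following notation throughout.
\begin{itemize}
\item $\kappa=\rho_0/\alpha$, $\beta=\rho_1/\alpha\in(0,1]$,
$b=L_0/\alpha+\kappa\beta$, and $W(\theta,x)=e^{b\theta}V(x)^{\beta\theta}$.
\item $Y(\theta,x)=\log^+(\theta^\kappa V(x))$,
$Z_t=\theta(t)^\kappa V(\xi_t)$, and $Y_t=\log^+Z_t$.
\item $\cA$ is the set of Borel functions $u:(0,1]\times S\to[0,\infty)$ such that
$u(\cdot,x)$ is absolutely continuous on $[\delta,1]$ for all $x$ and $\delta>0$.
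For $u\in\cA$,
\[
\cL^au(\theta,x)=-\alpha\theta\,\partial_\theta u(\theta,x)
+Q^au(\theta,x)+\theta c(x,a)u(\theta,x).
\]
\item Given $u\in\cA$ and $T\in(0,\infty)$, we put $\sigma_n=T_n\wedge T$ and
\begin{equation}\label{Mn}
M_n=e^{\Gamma_{\sigma_n}}u(\theta(\sigma_n),\xi_{\sigma_n}).
\end{equation}
\end{itemize}
The next lemma needs no growth condition on $u$. Conditional expectations of
nonnegative variables are allowed to be infinite.

\begin{lemma}\label{step}
Let $u\in\cA$. Each inequality below is required for every $y\in S$ and almost every
$s\in[\theta(T),\theta]$.
\begin{enumerate}
\item[(a)] If $\cL^au(s,y)\ge0$ for all $a\in A(y)$, then
$E_x^\pi[M_{n+1}|\cG_n]\ge M_n$ for every $\pi$.
\item[(b)] If $\cL^au(s,y)\le0$ for all $a\in A(y)$, then $(M_n)$ is a
supermartingale for every $\pi$. If this holds for $a=f(s,y)$, where $f$ is a
selector, then $(M_n)$ is a supermartingale for $\pi=\pi^{f,\theta}$.
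\end{enumerate}
\end{lemma}

\begin{proof}
On $\{T_n\ge T\}$ we have $M_{n+1}=M_n$. On $\{T_n<T\}$ fix the history, let
$y=X_n$, and put $e(t)=\exp\int_{T_n}^t[\theta(s)c(y,\pi_s)-q_y(\pi_s)]ds$. By
\eqref{law},
\[
E_x^\pi[M_{n+1}|\cG_n]=e^{\Gamma_{T_n}}\Big\{e(T)u(\theta(T),y)
+\int_{T_n}^Te(t)\int_Su(\theta(t),z)\,\tilde q(dz|y,\pi_t)\,dt\Big\}.
\]
Since $q^*(y)$ and $c^*(y)$ are finite, $t\mapsto e(t)u(\theta(t),y)$ is absolutely
continuous. Writing it as the integral of its derivative gives
\[
E_x^\pi[M_{n+1}|\cG_n]=M_n+e^{\Gamma_{T_n}}\int_{T_n}^Te(t)
\int_A\cL^au(\theta(t),y)\,\pi_t(da)\,dt .
\]
Both parts follow.
\end{proof}

\begin{proposition}\label{basic}
Under Assumption \ref{A1} the following hold.
\begin{enumerate}
\item[(a)] For every control, $(Z_{\sigma_n})$ is a supermartingale, and almost
surely $T_\infty=\infty$ and $\sup_tZ_t<\infty$.
\item[(b)] In the situation of Lemma \ref{step}(b),
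$E_x^\pi[e^{\Gamma_T}u(\theta(T),\xi_T)]\le u(\theta,x)$.
\item[(c)] If Assumption \ref{A2} also holds, then $\cL^{f_0(x)}W(\theta,x)\le0$ and
\[
1\le J^*(\theta,x)\le J(\theta,x,\pi^{f_0,\theta})\le W(\theta,x).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Apply Lemma \ref{step}(b) to $u=\theta^\kappa V$, with $c$ replaced by $0$. Since
$Z$ decreases between jumps, the maximal inequality and $T\to\infty$ give
$P_x^\pi(\sup_{t<T_\infty}Z_t>R)\le V(x)/R$. Hence $V(X_n)$, and so $q^*(X_n)$, is
almost surely bounded on $\{T_\infty<\infty\}$. Given $\cG_n$, the event
$T_{n+1}-T_n>1$ has probability at least $e^{-q^*(X_n)}$. By the conditional
Borel--Cantelli lemma, infinitely many sojourns exceed $1$ almost surely on
$\{T_\infty<\infty\}$. This event is therefore null.

(b) Let $n\to\infty$ and use (a) and Fatou's lemma.

(c) For $0\le\eta\le1$, concavity gives
$V(y)^\eta-V(x)^\eta\le\eta V(x)^{\eta-1}(V(y)-V(x))$, so
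\begin{equation}\label{power}
Q^aV^\eta\le\eta\rho_0V^\eta .
\end{equation}
For $a=f_0(x)$ we obtain
\[
Q^aW+\theta cW\le\theta(\beta\rho_0+\rho_1\log V+L_0)W=\alpha\theta\,\partial_\theta W.
\]
Now apply (b), use $W\ge1$, and let $T\to\infty$.
\end{proof}

\section{Stochastic representation of solutions to the HJB equation}

The HJB equation of the problem is
\begin{equation}\label{HJB}
\alpha\theta\,\partial_\theta\varphi(\theta,x)
=\inf_{a\in A(x)}\big[Q^a\varphi(\theta,x)+\theta c(x,a)\varphi(\theta,x)\big].
\end{equation}
A \emph{solution} is a function in $\cA$ that satisfies \eqref{HJB} for every $x$ and
almost every $\theta$. \emph{Subsolutions} and \emph{supersolutions} are defined with
$\le$ and $\ge$, respectively, in place of equality.

\begin{assumption}\label{A3}
For each $x$, the set $A(x)$ is compact, and $c(x,\cdot)$ and $q(B|x,\cdot)$ are
continuous on $A(x)$ for every Borel set $B\subset S$.
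\end{assumption}

Under this assumption $a\mapsto Q^au(x)$ is lower semicontinuous for each Borel
$u\ge0$. We use the selection theorem of Brown and Purves \cite[Corollary 1]{BP} in
the following form. Suppose a Borel subset of a product of two Borel spaces has
nonempty compact sections, and an extended-real Borel function on it is lower
semicontinuous on each section. Then a Borel map picks a minimizer in each section,
and so the minimum is Borel. In particular $q^*$ is Borel, and every
$\varphi\in\cA$ has a \emph{minimizing selector}, which attains the infimum in
\eqref{HJB} at every point.

A \emph{growth gauge} is a continuous nondecreasing $h:[0,\infty)\to[0,\infty)$ with
$h(0)=0$. If $h$ is unbounded, its \emph{levels} are $r_k=\min\{r:h(r)=k\}$, $k\ge1$.
Since $\lfloor h(r)\rfloor=\#\{k:r_k\le r\}$,
\begin{equation}\label{levels}
\sum_{k\ge1}\frac1{r_k}=\int_0^\infty\frac{\lfloor h(r)\rfloor}{r^2}\,dr .
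\end{equation}
A \emph{cost gauge} is a nondecreasing $g:[0,\infty)\to[1,\infty)$ with
$g(2r)\le Dg(r)$ for some $D$ and all $r$. It grows at most polynomially and
satisfies $g(r+s)\le Dg(r)g(s)$.

\begin{definition}\label{classes}
For a growth gauge $h$, the class $\cU_h$ consists of all $u\in\cA$ such that
\begin{equation}\label{init}
\lim_{\theta\downarrow0}\ \sup\{|u(\theta,x)-1|:\theta^\kappa V(x)\le R\}=0
\quad\text{for every }R>0,
\end{equation}
and such that for each $\theta<1$ there is a constant $C$ with
\begin{equation}\label{growth}
u(s,x)\le Ce^{Y(s,x)-h(Y(s,x))}\qquad(0<s\le\theta,\ x\in S).
\end{equation}
The class $\cM$ consists of all $u\in\cA$ such that $u\ge1$,
$\theta^{-1}\log u(\theta,x)$ is nondecreasing in $\theta$, and for some
$\theta_1\in(0,1]$
\begin{equation}\label{expgrowth}
\sup_{x\in S}\big[\log u(\theta_1,x)-\varepsilon V(x)^{1/\kappa}\big]<\infty
\quad\text{for every }\varepsilon>0 .
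\end{equation}
\end{definition}

\begin{remark}\label{bandrem}
Suppose $1\le u(s,x)\le\omega(s)V(x)^{\min\{\lambda s,\eta\}}$ for $s\le\theta$, where
$\lambda\ge0$, $0\le\eta<1$, $\omega$ is bounded and $\omega(0+)=1$. Since
$V\le s^{-\kappa}e^{Y}$,
\[
u(s,x)\le\omega(s)\,s^{-\kappa\lambda s}\,e^{\min\{\lambda s,\eta\}Y(s,x)} .
\]
Hence $u$ satisfies \eqref{init}, and also \eqref{growth} with $h(r)=(1-\eta)r$. In
particular, every $u\in\cA$ with $1\le u\le W$ belongs to $\cU_h$ whenever
$h(r)=o(r)$. The same holds for the band \eqref{band} when $\rho_0\rho_1<\alpha^2$.
\end{remark}

We start with two routine comparisons.

\begin{lemma}\label{easy}
Let Assumptions \ref{A1} and \ref{A3} hold.
\begin{enumerate}
\item[(a)] Let $\varphi$ be a solution with minimizing selector $f$. If
$\varphi\ge1$, or if $\varphi$ satisfies \eqref{init}, then
$J(\theta,x,\pi^{f,\theta})\le\varphi(\theta,x)$. In particular $J^*\le\varphi$.
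\item[(b)] If a bounded subsolution $u$ satisfies \eqref{init}, then $u\le J^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\sup_tZ_t<\infty$, a function that satisfies \eqref{init} tends to $1$ almost
surely along $(\theta(T),\xi_T)$ as $T\to\infty$. Part (a) now follows from
Proposition \ref{basic}(b) and Fatou's lemma. For (b), take $\pi$ with
$J(\theta,x,\pi)<\infty$. By Lemma \ref{step}(a), $u(\theta,x)\le E_x^\pi M_n$, and
$M_n\le e^{\Gamma_\infty}\sup u$. Let $n\to\infty$ and then $T\to\infty$, using
dominated convergence.
\end{proof}

The next lemma is the main tool. We stop the process when $h(Y_t)$ overtakes the cost
accumulated so far. Stopped paths then contribute little, and on the other paths the
cost obeys a differential inequality that cannot blow up.

\begin{lemma}\label{key}
Let Assumption \ref{A1} hold. Let $h$ be an unbounded growth gauge with levels $r_k$,
and let $g$ be a cost gauge with $\sum_k1/g(r_k)=\infty$. Fix $\theta$, and let $u$ be
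a subsolution that satisfies \eqref{init} and \eqref{growth}. Then
$u(\theta,x)\le J(\theta,x,\pi)$ for every control $\pi$ such that
$c(\xi_t,\pi_t)\le g(\log V(\xi_t))$ for almost all $t$.
\end{lemma}

\begin{proof}
Fix $T<\infty$ and an integer $N\ge1$. Let $M_n$ be as in \eqref{Mn}, and define the
$(\cG_n)$-stopping time
\[
\nu=\inf\{n\ge0:\ h(Y_{\sigma_n})\ge\Gamma_{\sigma_n}+N\}.
\]
By Lemma \ref{step}(a),
\begin{equation}\label{split}
u(\theta,x)\le E_x^\pi[M_\nu;\nu\le n]+E_x^\pi[M_n;\nu>n].
\end{equation}
If $\nu<\infty$, then $Y_{\sigma_\nu}>0$, so $e^{Y_{\sigma_\nu}}=Z_{\sigma_\nu}$ and
\eqref{growth} gives $M_\nu\le Ce^{-N}Z_{\sigma_\nu}$. By Proposition
\ref{basic}(a), the first term in \eqref{split} is at most $Ce^{-N}V(x)$.

Now suppose $\nu>n$. Between jumps $Y_t$ does not increase, and $\Gamma_t$ never
decreases. Hence $h(Y_t)<\Gamma_t+N$ for all $t\le\sigma_n$, and so
\begin{equation}\label{Ybound}
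Y_t<r_{\lceil\Gamma_t\rceil+N}\qquad(t\le\sigma_n).
\end{equation}
Also $\log V(\xi_t)\le Y_t+\kappa\log(1/\theta(t))$. For almost all $t\le\sigma_n$ we
therefore have
\[
\Gamma_t'\le D\,\theta(t)\,g\big(\kappa\log(1/\theta(t))\big)\,
g\big(r_{\lceil\Gamma_t\rceil+N}\big).
\]
Let $\Psi(v)=\int_0^vds/g(r_{\lceil s\rceil+N})$. Since $\Gamma$ is absolutely
continuous and nondecreasing, a change of variables gives
\[
\Psi(\Gamma_{\sigma_n})\le\frac D\alpha\int_0^1g\big(\kappa\log(1/s)\big)\,ds<\infty .
\]
By hypothesis $\Psi(\infty)=\infty$. Together with \eqref{Ybound}, this yields a
nonrandom constant $R_N$, independent of $n$ and $T$, such that
\[
\Gamma_{\sigma_n}\le R_N\quad\text{and}\quad Y_{\sigma_n}\le R_N
\qquad\text{on }\{\nu>n\}.
\]
In particular $M_n\le Ce^{2R_N}$ on $\{\nu>n\}$. Since $\sigma_n=T$ for large $n$,
bounded convergence in \eqref{split} gives
\[
u(\theta,x)\le Ce^{-N}V(x)
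+E_x^\pi\big[e^{\Gamma_T}u(\theta(T),\xi_T);\,Z_T\le e^{R_N}\big].
\]
By \eqref{init}, the upper limit of the last term as $T\to\infty$ is at most
$J(\theta,x,\pi)$. Finally let $N\to\infty$.
\end{proof}

\begin{thm}\label{repU}
Let Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold. Let $h$ be a growth gauge and
$g$ a cost gauge such that $c^*\le g(\log V)$ and \eqref{tests} holds. Then every
solution $\varphi\in\cU_h$ of \eqref{HJB} equals $J^*$.
\end{thm}

\begin{proof}
Lemma \ref{easy}(a) gives $\varphi\ge J^*\ge1$. For the reverse inequality we apply
Lemma \ref{key} twice, once for each test in \eqref{tests}.

By the first test and \eqref{levels}, $h$ is unbounded and $\sum1/r_k=\infty$. So
Lemma \ref{key} applies to the control $\pi^{f_0,\theta}$ and the cost gauge
$1+L_0+\rho_1r$. With Proposition \ref{basic}(c), it gives $\varphi\le W$ on
$(0,1)\times S$.

Fix $\theta<1$. By Remark \ref{bandrem}, $\varphi$ now satisfies \eqref{growth} with
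the growth gauge $(1-\beta\theta)r$, whose levels are $k/(1-\beta\theta)$. By the
second test, $\sum_k1/g(k/(1-\beta\theta))=\infty$. So Lemma \ref{key} applies to
every control, and $\varphi(\theta,x)\le J^*(\theta,x)$. The case $\theta=1$ follows
because $\varphi(\cdot,x)$ is continuous and $J^*(\cdot,x)$ is nondecreasing.
\end{proof}

\begin{thm}\label{repM}
Let Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold, and let $c^*/(1+\log V)$ be
bounded. Then every solution $\varphi\in\cM$ of \eqref{HJB} equals $J^*$.
\end{thm}

\begin{proof}
Again $\varphi\ge J^*$ by Lemma \ref{easy}(a). We prove the reverse inequality in two
steps.

\emph{Step 1.} Let $f$ be a minimizing selector of $\varphi$, and let
$\hat\pi=\pi^{f,1}$. Fix $\theta<1$, and form $M_n$ from $\varphi$ with this value of
$\theta$. Since $\varphi(\theta s,y)^{1/\theta}\le\varphi(s,y)$,
\[
M_n^{1/\theta}\le e^{\Gamma_{\sigma_n}/\theta}\,
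\varphi(e^{-\alpha\sigma_n},\xi_{\sigma_n}).
\]
Under $\hat\pi$ the right side is a supermartingale, by Lemma \ref{step}(b) with risk
parameter $1$. Hence $E_x^{\hat\pi}M_n^{1/\theta}\le\varphi(1,x)$ for all $n$ and $T$,
and $(M_n)$ is uniformly integrable. Lemma \ref{step}(a) now gives
\begin{equation}\label{m1}
\varphi(\theta,x)\le E_x^{\hat\pi}\big[e^{\Gamma_T}\varphi(\theta(T),\xi_T)\big].
\end{equation}
By Fatou's lemma the variables in \eqref{m1} obey the same moment bound, so they are
uniformly integrable in $T$. When $\theta(T)\le\theta_1$, monotonicity and
\eqref{expgrowth} give, for each $\varepsilon>0$ and a constant $C_\varepsilon$,
\[
0\le\log\varphi(\theta(T),\xi_T)
\le\theta_1^{-1}\big(\varepsilon Z_T^{1/\kappa}+C_\varepsilon\theta(T)\big).
\]
Since $\sup_tZ_t<\infty$, it follows that $\varphi(\theta(T),\xi_T)\to1$ almost
surely. Therefore
\begin{equation}\label{m2}
\varphi(\theta,x)\le J(\theta,x,\hat\pi).
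\end{equation}

\emph{Step 2.} Let $\theta_*$ be the supremum of those $\theta\in[0,1]$ for which
$\varphi\le J^*$ on $(0,\theta]\times S$. Suppose $\theta_*<1$. Choose
$\lambda\ge\max\{\beta,L_0/\alpha\}$ with $c^*\le\alpha\lambda(1+\log V)$, and put
\[
\eta(s)=\beta s+(\lambda-\beta)(s-\theta_*)^+\le\lambda s,\qquad
U(s,x)=e^{\lambda(1+\kappa)s}V(x)^{\eta(s)} .
\]
Pick $\theta^*\in(\theta_*,1)$ with $\eta(\theta^*)<1$. For $s\le\theta_*$ we have
$\varphi\le W\le U$, using continuity at $s=\theta_*$. For $\theta_*<s\le\theta^*$ and
every action, \eqref{power} gives
\[
Q^aU+scU\le\big[\rho_0\lambda s+\alpha\lambda s(1+\log V)\big]U
=\alpha s\,\partial_sU .
\]
Let $\theta\in(\theta_*,\theta^*]$. If $\theta_*>0$, use \eqref{m1} with
$\theta(T)=\theta_*$; if $\theta_*=0$, use \eqref{m2} and $U\ge1$. In both cases
Proposition \ref{basic}(b) yields $\varphi(\theta,x)\le U(\theta,x)$.

By Remark \ref{bandrem}, $\varphi$ therefore satisfies \eqref{init}, and it satisfies
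\eqref{growth} on $(0,\theta^*]$ with $h(r)=(1-\eta(\theta^*))r$. Lemma \ref{key},
with the cost gauge $1+\alpha\lambda(1+r)$, gives $\varphi\le J^*$ on
$(0,\theta^*]\times S$. This contradicts the definition of $\theta_*$. Hence
$\theta_*=1$, and the endpoint is handled as in Theorem \ref{repU}.
\end{proof}

\section{The existence of a solution to the HJB equation}

We construct a solution by monotone iteration with truncated costs.

\begin{lemma}\label{iter}
Let Assumptions \ref{A1} and \ref{A3} hold, and let $U$ be a supersolution with
$1\le U\le CV$. Then there are bounded subsolutions
$1=u_0\le u_1\le\dots\le U$ whose limit $\varphi$ is continuously differentiable in
$\theta\in(0,1]$ and satisfies \eqref{HJB} at every point.
\end{lemma}

\begin{proof}
Put $m=m(x)=q^*(x)+1$. For $0\le n\le\infty$ and Borel $u\ge0$ let
\[
H_nu(\theta,x)=\min_{a\in A(x)}\Big[\int_Su(\theta,y)\,\tilde q(dy|x,a)
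+\big(m-q_x(a)+\theta(c(x,a)\wedge n)\big)u(\theta,x)\Big].
\]
This function is Borel, and it increases with $u$ and with $n$. Let $u_0=1$ and
\begin{equation}\label{rec}
u_{n+1}(\theta,x)=\int_0^\infty e^{-mt}H_nu_n(\theta(t),x)\,dt
=\frac{\theta^{-m/\alpha}}{\alpha}\int_0^\theta s^{m/\alpha-1}H_nu_n(s,x)\,ds .
\end{equation}
Then $u_1=1$. By induction, $u_n$ is nondecreasing in $n$ and in $\theta$, and
$u_n\le n!$. For almost all $t$,
\[
e^{-mt}H_\infty U(\theta(t),x)\le-\frac d{dt}\big[e^{-mt}U(\theta(t),x)\big],
\]
so induction also gives $u_n\le U$. Differentiating \eqref{rec}, we get
$\alpha\theta\,\partial_\theta u_{n+1}+mu_{n+1}=H_nu_n\le H_\infty u_{n+1}$ almost
everywhere. Thus each $u_n$ is a subsolution.

If lower semicontinuous functions on a compact set increase to a limit, their minima
increase to the minimum of the limit. Hence $H_nu_n\uparrow H_\infty\varphi$, and
\begin{equation}\label{fix}
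\varphi(\theta,x)=\frac{\theta^{-m/\alpha}}{\alpha}
\int_0^\theta s^{m/\alpha-1}H_\infty\varphi(s,x)\,ds .
\end{equation}
In particular $\varphi$ is continuous in $\theta$. Since $\varphi\le CV$ and $V$ is
integrable for $\tilde q(\cdot|x,a)$, the bracket that defines $H_\infty\varphi$ is
finite, continuous and nondecreasing in $\theta$ for each $a$. Its minimum is
right-continuous in $\theta$ because two infima commute, and left-continuous by the
fact on increasing limits just used. Differentiating \eqref{fix} completes the proof.
\end{proof}

\begin{thm}\label{exist}
Let Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold. Then $J^*$ is continuously
differentiable in $\theta\in(0,1]$ and solves \eqref{HJB} at every point. It belongs
to $\cM$, and to $\cU_h$ for every growth gauge with $h(r)=o(r)$.
\end{thm}

\begin{proof}
By Proposition \ref{basic}(c) we may take $U=W$ in Lemma \ref{iter}. Each $u_n$
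satisfies \eqref{init} by Remark \ref{bandrem}. Lemma \ref{easy} gives
$u_n\le J^*\le\varphi$, so $J^*=\varphi$. Remark \ref{bandrem} shows that
$J^*\in\cU_h$. By Jensen's inequality $\theta^{-1}\log J(\theta,x,\pi)$ is
nondecreasing in $\theta$, and so is its infimum over $\pi$. Finally
$\log J^*\le b+\log V$, which gives \eqref{expgrowth}.
\end{proof}

\section{Uniqueness and the existence of optimal control}

We now state the main result.

\begin{thm}\label{main}
Let Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold.
\begin{enumerate}
\item The value function $J^*$ is a solution of \eqref{HJB}, is continuously
differentiable in $\theta\in(0,1]$, and satisfies
\[
1\le J^*(\theta,x)\le
\exp\Big(\frac{\theta L_0}\alpha+\frac{\theta\rho_0\rho_1}{\alpha^2}\Big)
V(x)^{\rho_1\theta/\alpha}.
\]
\item $J^*$ has a minimizing selector. For every such selector $f^*$ and every
$\theta\in(0,1]$, the Markov control $f^*(\theta e^{-\alpha t},\xi_{t-})$ is optimal
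in $\Pi$.
\end{enumerate}
Suppose further that $c^*\le g(\log V)$ for a cost gauge with
$g(r)\ge\rho_1r+L_0$, and let $h$ be a growth gauge with $h(r)=o(r)$.
\begin{enumerate}
\setcounter{enumi}{2}
\item If $\int_1^\infty h(r)r^{-2}dr=\infty$ and $\int_1^\infty dr/g(r)=\infty$, then
$J^*$ is the unique solution of \eqref{HJB} in $\cU_h$.
\item If $g(r)=O(r)$ as $r\to\infty$, then $J^*$ is the unique solution of
\eqref{HJB} in $\cM$.
\item These conditions are necessary. Fix any $\alpha,\rho_0,\rho_1,L_0,g,h$ as
above, and suppose that the condition in (3), respectively (4), fails. Then there is
a model satisfying all the other hypotheses in which \eqref{HJB} has a second solution
in $\cU_h$, respectively $\cM$. The model can be taken with countably many states, at
most two actions in each state, and $q^*=O(V)$.
\end{enumerate}
\end{thm}

\begin{proof}
Part (1) follows from Theorem \ref{exist} and Proposition \ref{basic}(c). Part (2)
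follows from Lemma \ref{easy}(a) with $\varphi=J^*$. Parts (3) and (4) combine Theorem
\ref{exist} with Theorems \ref{repU} and \ref{repM}. Part (5) is proved in
Propositions \ref{ex1}, \ref{ex2} and \ref{ex3} below.
\end{proof}

\begin{remark}
Theorem \ref{main} contains \cite[Theorem 5.1]{GP}, where we read solutions as
absolutely continuous in $\theta$, as the Feynman--Kac argument there requires. Its
hypotheses imply ours, with $V=V_0$ and linear $g$. The band \eqref{band} lies in
$\cU_h$ for $h(r)=r/\log(e+r)$, so (3) applies. The bound in (1) improves
\eqref{band} because $e^z<1/(1-z)$ for $0<z<1$.

The weighted bound on $\partial_\theta J^*$ stated there also follows. In that setting
$\beta<1$ and every action obeys the logarithmic bound. The proof of Proposition
\ref{basic}(c), applied to the cost $c/\beta$, then gives
$J(1/\beta,x,\pi)\le e^{b/\beta}V(x)$ for all $\pi$, with $J$ defined by the same
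formula for $\theta>1$. Each $J(\cdot,x,\pi)$ is convex and nondecreasing. Hence these
functions, and their infimum, are Lipschitz on $(0,1]$ with constant
$\beta e^{b/\beta}V(x)/(1-\beta)$.
\end{remark}

\section{Examples and an application}

The first two examples rest on a linear system with a solution that vanishes up to a
given value of $\theta$ and then becomes positive.

\begin{lemma}\label{null}
Let $0<\mu_1\le\mu_2\le\cdots$ with $\sum1/\mu_n<\infty$, and let $\theta_0\in(0,1)$.
For every large enough $n_0$ there are $C^1$ functions $w_n$ on $(0,1]$, $n\ge n_0$,
that vanish on $(0,\theta_0]$, are not identically zero, and satisfy
\[
\alpha\theta w_n'=\mu_n\big[w_{n+1}-(1-\theta/2)w_n\big],\qquad
0\le w_n\le\mu_n(1-\theta_0/2)^n .
\]
\end{lemma}

\begin{proof}
Put $\tau(\theta)=\int_{\theta_0}^\theta(1-s/2)(\alpha s)^{-1}ds$. Define $\chi$ on
$[0,\infty)$ by $\chi(\tau(\theta))=(1-\theta/2)^{-1}$ for $\theta_0\le\theta\le1$,
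and $\chi=2$ beyond $\tau(1)$. Then $\chi(0)\le\chi\le2$, and $\log\chi$ is Lipschitz
with some constant $L$. The hypotheses imply $\mu_n/n\to\infty$. Take $n_0$ so large
that $\mu_n\ge2Ln$ for $n\ge n_0$ and $2\sum_{n\ge n_0}1/\mu_n<\tau(1)$.

For a probability measure $\zeta$ on $[0,\infty)$ and a positive integrable weight
$\phi$, let $\zeta^\phi$ be the probability measure proportional to $\phi\,d\zeta$.
Let $\mathcal E_n$ be the exponential law with rate $\mu_n$. For $N>n_0$ define
\[
\zeta_{N,N}=\delta_0,\qquad
\zeta_{n,N}=\mathcal E_n*\zeta_{n+1,N}^{\,\chi}\quad(n_0\le n<N).
\]
Let $m_n(\lambda)$ be the mean of $\zeta_{n,N}$ after weighting by $e^{\lambda s}$. It
is finite for $\lambda<\mu_n$, since $\chi$ is bounded. Exponential weighting commutes
with convolution. By Chebyshev's association inequality, weighting by the
nondecreasing function $e^{Ls}/\chi(s)$ cannot decrease a mean. Hence
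\[
m_n(\lambda)\le(\mu_n-\lambda)^{-1}+m_{n+1}(\lambda+L)\qquad(0\le\lambda\le Ln).
\]
Iterating, and using $m_N=0$, we get $m_n(0)\le2\sum_{j\ge n}1/\mu_j$, uniformly in
$N$.

So along a diagonal subsequence each $\zeta_{n,N}$ converges weakly to a probability
measure $\zeta_n$ with mean less than $\tau(1)$. Since $\chi$ is bounded and
continuous, $\zeta_n=\mathcal E_n*\zeta_{n+1}^\chi$. Put
$I_n=\int\chi\,d\zeta_{n+1}\ge\chi(0)$. Then $\zeta_n$ has the density
\[
\psi_n(t)=I_n^{-1}\int_{[0,t]}\mu_ne^{-\mu_n(t-s)}\chi(s)\,\zeta_{n+1}(ds)\le\mu_n,
\]
with $\psi_n(t)=0$ for $t<0$. As $\zeta_{n+1}$ has a bounded density, every $\psi_n$
is continuous on $\mathbb R$. Therefore every $\psi_n$ is $C^1$, and
$\psi_n'=\mu_n(\chi\psi_{n+1}/I_n-\psi_n)$ on $[0,\infty)$. The bound on the mean
shows that $\psi_n\not\equiv0$ on $(0,\tau(1))$. The functions
\[
w_n(\theta)=\frac{\psi_n(\tau(\theta))}{\chi(0)^{n_0}I_{n_0}\cdots I_{n-1}}
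\]
have all the stated properties.
\end{proof}

The next three examples share one chain. Its states are $0$ and the integers
$n\ge n_0$, with $V(0)=1$ and $V(n)=e^{r_n}$, where $0<r_n\uparrow\infty$. State $0$ is
absorbing and free of cost. In state $n$ the action \emph{advance} jumps at rate
$\mu_n$. It leads to $n+1$ with probability $p_n=V(n)/V(n+1)$, and to $0$ otherwise.
For this action $Q^aV(n)=\mu_n(1-p_n)$. In each example $\mu_n$ grows at most
polynomially in $r_n$, and we take $n_0$ so large that $\mu_n\le\rho_0V(n)$. All other
actions will leave $V$ unchanged. Hence Assumptions \ref{A1} and \ref{A3} hold.

When advancing costs $\mu_n/2$ and Lemma \ref{null} applies, we put
\[
d(\theta,0)=0,\qquad d(\theta,n)=V(n)w_n(\theta).
\]
Since $p_nV(n+1)=V(n)$, we have $\cL^ad=0$ for $a=$ \emph{advance}.

\begin{example}\label{E1}
Suppose $\int_1^\infty h(r)r^{-2}dr<\infty$. Define $r_n$ by
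$h(r_n)+\sqrt{r_n}=n\log(4/3)$, and let $\mu_n=2\rho_1r_n$. The only action is to
advance, at cost $\mu_n/2=\rho_1\log V(n)$.
\end{example}

\begin{proposition}\label{ex1}
For large $n_0$, equation \eqref{HJB} for Example \ref{E1} has infinitely many
solutions in $\cU_h$.
\end{proposition}

\begin{proof}
Formula \eqref{levels}, applied to $(h(r)+\sqrt r)/\log(4/3)$, gives
$\sum1/\mu_n<\infty$. Use Lemma \ref{null} with $\theta_0=1/2$. Then
\[
d(\theta,n)\le2\rho_1r_ne^{-\sqrt{r_n}}\,e^{r_n-h(r_n)}\le Ce^{r_n-h(r_n)} .
\]
For $\theta\ge1/2$ we have $r_n-\kappa\log2\le Y(\theta,n)\le r_n$, so
$d\le2^\kappa Ce^{Y-h(Y)}$. For $\theta\le1/2$ we have $d=0$. The equation is linear
here, so $J^*+\varepsilon d$ is a solution in $\cU_h$ for every $\varepsilon\ge0$.
\end{proof}

\begin{example}\label{E2}
Suppose $\int_1^\infty dr/g(r)<\infty$. Since $\beta>0$, the inequality
\begin{equation}\label{pchoice}
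1-\theta_0/2<p^{1-\beta\theta_0}
\end{equation}
holds at $(\theta_0,p)=(1,1/2)$. Fix $\theta_0\in(0,1)$ and $p\in(0,1/2)$ for which it
still holds. Let $r_n=n\log(1/p)$, so that $p_n=p$, and let $\mu_n=g(r_n)$. Advancing
costs $\mu_n/2$. Add absorbing states $n'$ with $V(n')=V(n)$ and cost $\rho_1r_n$. In
state $n$ add an action \emph{quit}, which is free of cost and leads to $n'$ at rate
$4\mu_n$. Assumption \ref{A2} holds with $f_0(n)=$ \emph{quit}, and $c^*\le g(\log V)$.
\end{example}

\begin{proposition}\label{ex2}
For large $n_0$, equation \eqref{HJB} for Example \ref{E2} has infinitely many
solutions with $1\le\varphi\le V^{\beta\theta}$. They belong to $\cU_h$ whenever
$h(r)=o(r)$.
\end{proposition}

\begin{proof}
Write $\varphi_n=\varphi(\theta,n)$. If $\varphi_0=1$, the bracket in \eqref{HJB} for
advancing is
\begin{equation}\label{adv}
\mu_n\big[p(\varphi_{n+1}-1)-(1-\theta/2)(\varphi_n-1)+\theta/2\big].
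\end{equation}
Let $B=1/(1-2p)$. If $\varphi_n=1+B\theta$ for all $n\ge n_0$, then \eqref{adv} is
nonpositive. So this function is a supersolution for the model in which one can only
advance. By Lemma \ref{iter}, that model has a solution $v$ with $v_0=1$ and
$1\le v_n\le1+B\theta$.

Put $\Delta_n=p^{-\beta\theta n}-1\ge\beta r_n\theta$. Take $n_0$ with
$\beta r_{n_0}\ge4B$, so that $\theta\le B\theta\le\Delta_n/4$. Since
$\sum1/\mu_n<\infty$, Lemma \ref{null} applies. By \eqref{pchoice} and the polynomial
growth of $\mu_n$, we have $d(\theta,n)\le Cp^{-\beta\theta_0n}$. As $d$ vanishes for
$\theta\le\theta_0$, it follows that $d(\theta,n)\le C'\Delta_n$. For
$0\le\varepsilon\le1/(4C')$ define
\[
\varphi_0=1,\qquad\varphi_n=v_n+\varepsilon d(\theta,n),\qquad
\varphi_{n'}=1+\Delta_n=V(n')^{\beta\theta}.
\]
Then $1\le\varphi_n\le1+\Delta_n/2$. Equation \eqref{HJB} holds at $0$ and at each
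$n'$, and $\alpha\theta\,\partial_\theta\varphi_n$ equals \eqref{adv}.

It remains to check that advancing attains the minimum. We have
$\Delta_{n+1}=p^{-\beta\theta}\Delta_n+\Delta_1\le(p^{-1}+1)\Delta_n$. So \eqref{adv}
is at most $\mu_n(p\Delta_{n+1}+\theta)/2\le2\mu_n\Delta_n$. The bracket for quitting
is $4\mu_n(1+\Delta_n-\varphi_n)\ge2\mu_n\Delta_n$. The last assertion follows from
Remark \ref{bandrem}.
\end{proof}

\begin{example}\label{E3}
Suppose $\limsup_{r\to\infty}g(r)/r=\infty$. Choose $r_n\uparrow\infty$ such that
$\mu_n:=g(r_n)\ge\alpha2^n(r_n+n)$. Advancing is free of cost. In state $n$ add an
action \emph{hold}, which makes no jump and costs $\mu_n$. Then Assumption \ref{A2}
holds, $c^*\le g(\log V)$, and $J^*\equiv1$.
\end{example}

\begin{proposition}\label{ex3}
Equation \eqref{HJB} for Example \ref{E3} has a solution in $\cM$ other than $1$.
\end{proposition}

\begin{proof}
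Let $\varphi^N$ be the value function of the finite model on $\{0,n_0,\dots,N\}$ in
which one must hold at $N$. Theorem \ref{exist} applies to it with a larger $L_0$.
Comparing controls gives
$1\le\varphi^{N+1}(\theta,n)\le\varphi^N(\theta,n)\le e^{\theta\mu_n/\alpha}$. Let
$\varphi=\lim_N\varphi^N$. The equation at $n$ involves only the states $0$, $n$ and
$n+1$, so bounded convergence in its integrated form shows that $\varphi$ is a
solution. Monotonicity of the certainty equivalent passes to the limit, and
$\log\varphi\le g(\log V)/\alpha$. Hence $\varphi\in\cM$.

To bound $\varphi$ from below, let $u(\theta,0)=1$ and
\[
u(\theta,n)=\min\big\{\exp\big(\mu_n(\theta-2^{-n})^+/\alpha\big),\ 2^nV(n)\big\}.
\]
Then $\alpha\,\partial_\theta u\le\mu_nu$ at state $n$, so $\cL^au\ge0$ for holding.
Consider advancing. For $\theta<2^{-n}$ we have $u(\theta,n)=1$, and $\cL^au\ge0$
because $u\ge1$. For $\theta>2^{-n}$, the choice of $\mu_{n+1}$ gives
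$u(\theta,n+1)=2^{n+1}V(n+1)$. Thus $p_nu(\theta,n+1)\ge2u(\theta,n)$, and
$Q^au\ge\mu_nu\ge\alpha\theta\,\partial_\theta u$.

So $u$ is a bounded subsolution for each finite model, and there it equals $1$ for
$\theta\le2^{-N}$. Lemma \ref{easy}(b) gives $u\le\varphi^N$. Hence
$\varphi\ge u\not\equiv1$.
\end{proof}

\begin{remark}
Uncontrolled models show that the remaining features of Theorem \ref{main} cannot be
improved in the following ways.

(a) \emph{The condition $\rho_1\le\alpha$.} Let $V(n)=e^n$ and $c(n)=\rho_1n$ for
$n\ge0$. Let state $0$ jump to the absorbing state $n\ge1$ at rate
$\rho_0e^{-n}/(2n^2)$. Assumption \ref{A1} holds. For each $t>0$, $J^*(1,0)$ is at
least a positive multiple of $\sum_nn^{-2}\exp\big((\rho_1e^{-\alpha t}/\alpha-1)n\big)$.
So it is infinite if $\rho_1>\alpha$.

(b) \emph{The bound in (1).} Take a Poisson process with rate $\rho_0/(e^\delta-1)$,
with $V(n)=e^{\delta n}$ and $c=\rho_1\log V+L_0$. By Jensen's inequality,
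$J^*\ge W\exp\big(-\kappa\beta[1-\delta/(e^\delta-1)]\big)$. Hence $J^*/W\to1$
uniformly as $\delta\downarrow0$.

(c) \emph{Conditions \eqref{init} and \eqref{expgrowth}.} Take the Yule process, which
jumps from $n\ge1$ to $n+1$ at rate $\alpha n$. Let $c=0$ and
$V(n)=\prod_{1\le j<n}(1+\kappa/j)\asymp n^\kappa$, so that $QV=\rho_0V$ and $J^*=1$.
Direct substitution shows that $2-(1+\theta)^{-n}$ and $(1-\theta/2)^{-n}$ solve
\eqref{HJB}. The first is bounded and tends to $1$ for each $n$ as
$\theta\downarrow0$, so \eqref{init} cannot be replaced by pointwise convergence. The
second has an increasing certainty equivalent, and its logarithm is $O(V^{1/\kappa})$.
So ``every $\varepsilon$'' in \eqref{expgrowth} cannot be replaced by ``some
$\varepsilon$''.
\end{remark}

We end with a model in which one control has infinite cost for every risk parameter.

\begin{example}[A maintenance model]\label{E4}
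A machine has damage level $x\in[0,\infty)$. Shocks arrive at rate $\lambda>0$, and each
adds an exponential amount of damage with mean $1$. The controller chooses a repair
intensity $a\in[0,\log(e+x)]$, and a completed repair removes all damage. Thus
\[
Q^au(x)=\lambda\int_0^\infty[u(x+y)-u(x)]e^{-y}dy+a[u(0)-u(x)].
\]
The cost rate is $c(x,a)=(k_0+k_1a)x$, where $0<k_0<\alpha$ and $k_1>0$.
\end{example}

\begin{proposition}
Parts (1)--(3) of Theorem \ref{main} apply to Example \ref{E4}, with
$h(r)=r/\log(e+r)$. No Lyapunov function satisfies the hypotheses of \cite{GP} for this
model.
\end{proposition}

\begin{proof}
Let $\gamma=k_0/\alpha$ and $V(x)=e^{\gamma x}$. Assumption \ref{A1} holds with
$\rho_0=\lambda\gamma/(1-\gamma)$. Assumption \ref{A2} holds with $f_0=0$,
$\rho_1=\alpha$ and $L_0=0$. Assumption \ref{A3} holds because $c$ and $q$ are affine in
$a$. For large $C$, the cost gauge $g(r)=C(1+r)\log(e+r)$ satisfies
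$c^*\le g(\log V)$, and both integrals in \eqref{tests} diverge.

Now start at $0$ and always repair at full intensity. With positive probability the
first shock comes before time $1$. Given its size $y$, the state then stays at $y$ for a
unit of time with probability $e^{-\lambda}/(e+y)$. So $J$ is at least a positive
multiple of
\[
\int_0^\infty\frac{e^{-y}}{e+y}
\exp\big(\theta e^{-2\alpha}k_1y\log(e+y)\big)\,dy=\infty
\]
for every $\theta>0$. Under the hypotheses of \cite{GP} every control has finite cost
\cite[Proposition 2.1(c)]{GP}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BX} E. Bayraktar and H. Xing, On the uniqueness of classical solutions of
Cauchy problems, \emph{Proc. Amer. Math. Soc.} 138 (2010), 2061--2064.

\bibitem{BP} L. D. Brown and R. Purves, Measurable selections of extrema,
\emph{Ann. Statist.} 1 (1973), 902--912.

\bibitem{GS} M. K. Ghosh and S. Saha, Risk-sensitive control of continuous time Markov
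chains, \emph{Stochastics} 86 (2014), 655--675.

\bibitem{GP} S. Golui and C. Pal, Risk-sensitive discounted cost criterion for
continuous-time Markov decision processes on a general state space, arXiv:2104.12366
(2021).

\bibitem{GL} Xianping Guo and Z.-W. Liao, Risk-sensitive discounted continuous-time
Markov decision processes with unbounded rates, \emph{SIAM J. Control Optim.} 57
(2019), 3857--3883.

\bibitem{GLZ} Xin Guo, Q. Liu and Y. Zhang, Finite horizon risk-sensitive
continuous-time Markov decision processes with unbounded transition and cost rates,
\emph{4OR} 17 (2019), 427--442.

\bibitem{GZ} Xin Guo and Y. Zhang, On risk-sensitive piecewise deterministic Markov
decision processes, \emph{Appl. Math. Optim.} 81 (2020), 685--710.

\bibitem{HKS} X. Huang, M. Keller and M. Schmidt, On the uniqueness class, stochastic
completeness and volume growth for graphs, arXiv:1812.05386 (2018).

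\bibitem{HLG} Y. Huang, Z. Lian and Xianping Guo, Risk-sensitive infinite-horizon
discounted piecewise deterministic Markov decision processes, \emph{Operational
Research} 22 (2022), 5791--5816.

\bibitem{JS} D. Jelito and \L. Stettner, Risk-sensitive optimal stopping with unbounded
terminal cost function, \emph{Electron. J. Probab.} 27 (2022), 1--30.

\bibitem{PP} C. Pal and S. Pradhan, Risk sensitive control of pure jump processes on a
general state space, \emph{Stochastics} 91 (2019), 155--174.

\bibitem{T} S. T\"acklind, Sur les classes quasianalytiques des solutions des
\'equations aux d\'eriv\'ees partielles du type parabolique, \emph{Nova Acta Soc. Sci.
Upsal.} (4) 10 (1936), 1--57.

\bibitem{Z} Y. Zhang, Continuous-time Markov decision processes with exponential
utility, \emph{SIAM J. Control Optim.} 55 (2017), 2636--2660.

\end{thebibliography}

\end{document}
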